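\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of the Carleman-weighted construction of null controls\\ for semilinear 1D heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Null controls for $\partial_ty-\partial_{xx}y+g(y)=f1_\omega$ can be constructed by iterating linear control problems whose cost contains Carleman weights with a large parameter $s$. We prove lower bounds for this approach, with the weights used by Lemoine and M\"unch and an interval $\omega$. If the datum $u_\star$ is $C^1$ with nonzero slope at $x=0$, the optimal trajectory of the linear equation grows exponentially with $s$. We deduce that, for every nonlinear $g\in C^1$ with $g(0)=0$ and for the data $Nu_\star$, the Lipschitz constant of the Fern\'andez-Cara--Zuazua fixed point operator is at least $C^{-1}Ne^{cs}$. For large $N$, no value of $s$ makes this operator contracting, which answers a question of Lemoine and M\"unch. We also deduce that the growth $\beta r\ln^{3/2}r$ with $\beta$ small cannot be exceeded, either in their choice of $s$ or in the contraction property of the source term iteration on invariant balls. Finally, for each $p\in[0,1)$, we exhibit one arbitrarily small $g\in C^{1,p}$ such that, for every $s$, the Picard iterates and a minimal norm variant of the Newton iterates fail to converge for some arbitrarily small smooth data.
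\end{abstract}

\textbf{AMS Classifications:} 35K58, 93B05, 47J25.

\textbf{Keywords:} Semilinear heat equation, Null controllability, Carleman weights, Fixed point iterations.

\section{Introduction}

Let $T>0$, $\Omega=(0,1)$ and $\omega=(a,b)$ with $0<a<b<1$, and write $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$, $\Sigma_T=\partial\Omega\times(0,T)$. Given $g\in C^1(\R)$ with $g(0)=0$ and $u_0\in H^1_0(\Omega)$, a null control for
\begin{equation}\label{NL}
\left\{\begin{aligned}
&\partial_ty-\partial_{xx}y+g(y)=f1_\omega\quad\text{in }Q_T,\\
&y=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=u_0\ \text{ in }\Omega
\end{aligned}\right.
\end{equation}
is a function $f\in L^2(q_T)$ for which $y(\cdot,T)=0$. Fern\'andez-Cara and Zuazua \cite{FCZ} obtained null controls when $g(r)=o(|r|\ln^{3/2}|r|)$ at infinity. Their argument relies on compactness and gives no convergent approximation.

To compute a control, one solves a sequence of linear problems
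\begin{equation}\label{lin}
\partial_ty-\partial_{xx}y+Ay=f1_\omega+B\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=u_0,
\end{equation}
and selects each time the null control which minimizes a cost weighted by Carleman functions of parameter $s$. Let $\tilde g(r)=g(r)/r$, with $\tilde g(0)=g'(0)$. Three maps from the current state $z$ to the next state $y$ have been considered:
\begin{equation}\label{maps}
\begin{array}{lll}
\Lambda_s: & A=\tilde g(z),\quad B=0 &\text{(the linearization of \cite{FCZ})},\\
\K_s: & A=0,\quad B=-g(z) &\text{(source term iteration)},\\
\NN_s: & A=g'(z),\quad B=g'(z)z-g(z) &\text{(a variant of the Newton method)}.
\end{array}
\end{equation}
Fern\'andez-Cara and M\"unch \cite{FCM} observed numerically that iterations of the first type may fail for large data. Extending \cite{LMM}, Lemoine and M\"unch \cite{LM} then designed a least-squares algorithm, which is a damped Newton method minimizing the cost of the \emph{increment}. They proved its convergence when $g'$ is uniformly H\"older continuous and
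\begin{equation}\label{H2}
|g'(r)|\le\alpha+\beta\ln^{3/2}(1+|r|)\quad\text{with $\beta$ small.}
\end{equation}
The algorithm starts from $y_0=\K_s(0)$, and $s$ is chosen so that all the iterates satisfy
\begin{equation}\label{adm}
s\ge\|g'(y_k)\|_{L^\infty(Q_T)}^{2/3}.
\end{equation}

The three maps \eqref{maps} are discussed in \cite[Section 5]{LM}. The map $\K_s$ is contracting for large $s$ when $g'$ is bounded, and Ervedoza, Lemoine and M\"unch \cite{ELM} later extended this approach to \eqref{H2}. The convergence of the iterates of $\NN_s$ is left undecided. For $\Lambda_s$, a Lipschitz bound proportional to $\|u_0\|_{L^2(\Omega)}$ is stated, and it is asked whether some large $s$ makes $\Lambda_s$ contracting.

Recently, Le Balc'h \cite{LB} and Chorfi, Et-Tahri and Maniar \cite{CEM} have shown, by non constructive arguments, that \eqref{NL} is null controllable for $g(r)=\beta r\ln^\gamma(2+|r|)$, for all $\beta\in\R$ and $1<\gamma\le2$. One may therefore hope to improve \eqref{H2} in the above constructions. The closest known obstruction is the optimality of the exponent $2/3$ in observability estimates \cite{DZZ} (see also \cite[Section 1.3]{LB}). It uses specially designed potentials in dimension at least two, and does not apply to \eqref{NL}.

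In this article we prove four negative results. The first three concern data $u_0=Nu_\star$, where $N>0$ and
\begin{equation}\label{U}
u_\star\in C^1([0,1]),\qquad u_\star(0)=u_\star(1)=0,\qquad u_\star'(0)\neq0,
\end{equation}
for instance $u_\star(x)=\sin(\pi x)$. First, although increasing $s$ penalizes the state more heavily, the optimal state of the linear equation reaches the amplitude $Ne^{cs}$ for large $s$ (Theorem \ref{th1}). The exponential factor in the $L^\infty$ estimates of \cite{LM} is thus really present. Second, the Lipschitz constant of $\Lambda_s$ is at least $C^{-1}Ne^{cs}$ on any ball $\{\|z\|_\infty\le R\}$ such that $g$ is not linear on $[-R,R]$ (Theorem \ref{th2}). This answers the question of \cite{LM} in the negative, for every nonlinear $g$. Third, if $|g(r)|\ge\beta|r|\ln^{3/2}|r|$ at infinity with $\beta$ large, and if $N$ is large, then no $s$ satisfies \eqref{adm} for $k=0$, and no $s$ makes $\K_s$ contracting, in the weighted $L^2$ norm, on an invariant ball (Theorem \ref{th3}).

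A map which is not contracting may still have convergent iterates. Our last result (Theorem \ref{th4}) gives, for each $p\in[0,1)$, an explicit and arbitrarily small $g\in C^{1,p}$ such that the iterates of $\Lambda_s$, and those of $\NN_s$, oscillate for ever. This holds for every $s$, for suitable arbitrarily small smooth data depending on $s$. Hence the convergence theorem of \cite{LM} extends to neither of these two maps. To our knowledge, non convergence had so far only been observed numerically.

Section \ref{s2} describes the linear control problem. Section \ref{s3} proves the exponential growth and Section \ref{s4} draws its consequences. Section \ref{s5}, which depends only on Section \ref{s2}, constructs the oscillating iterates. Sections \ref{s6} and \ref{s7} contain comments and open questions.

\paragraph{Notations.}
We write $L_A=\partial_t-\partial_{xx}+A$, $L_A^\star=-\partial_t-\partial_{xx}+A$, $L=L_0$ and $L^\star=L_0^\star$. Solutions of $Lw=0$ are called caloric. The norms $\|\cdot\|_r$ and the integrals are taken over the domain of the function unless otherwise specified, and $L^2(\rho)=\{z:\rho z\in L^2(Q_T)\}$. The H\"older seminorm of exponent $p$ is $[\,\cdot\,]_p$. The positive constants $c,C$ may change from one line to the next. Before Section \ref{s5}, they do not depend on $s$ or $N$.

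\section{Minimal controlled pairs for a linearized heat equation}\label{s2}

We use the weights of \cite{LM}, which come from \cite{BEG}. Fix $\psi\in C^\infty([0,1])$ with $0<\psi<1$ in $\Omega$, $\psi(0)=\psi(1)=0$ and $\psi'\ne0$ on $[0,1]\setminus\omega$. Fix also $0<T_1<\min(1/4,3T/8)$ and a large $\lambda_0\ge1$. For $s\ge1$, let $\theta\in C^2([0,T))$ be given by
$$
\theta(t)=1+(1-4t/T)^{\mu}\ \text{ on }[0,T/4],\qquad \mu=s\lambda_0^2e^{2\lambda_0},
$$
by $\theta=1$ on $[T/4,T-2T_1]$, and then by a fixed increasing function equal to $1/(T-t)$ on $[T-T_1,T)$. We set
$$
\varphi(x)=\lambda_0e^{12\lambda_0}-e^{\lambda_0(\psi(x)+6)},\qquad
\xi=\theta e^{\lambda_0(\psi+6)},\qquad \rho=e^{s\theta\varphi},\qquad\rho_0=\xi^{-3/2}\rho .
$$
Then $1\le\rho_0\le\rho$. The cost is the square of the Hilbert norm defined by
$$
\|(y,f)\|_s^2=\|\rho y\|_{L^2(Q_T)}^2+\kappa\|\rho_0f\|^2_{L^2(q_T)},\qquad \lambda_0^{-4}s^{-3}\le\kappa\le1 .
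$$
The value $\kappa=1$ gives the functional $J$ of \cite{LM}, while the smallest value corresponds to the variational formulation used there. All our results hold for any $\kappa=\kappa(s)$ in this range.

A \emph{controlled pair for $(A,B,u_0)$} is a weak solution $(y,f)$ of \eqref{lin} with $\|(y,f)\|_s<\infty$. It satisfies $y(\cdot,T)=0$. We need only the following weakened form of \cite[Theorem 2]{LM}, which follows by duality from the Carleman estimate \cite[Theorem 2.5]{BEG}.

\begin{prop}[\cite{BEG,LM}]\label{p1}
There exist $s_0\ge1$ and $C>0$ such that, if $A\in L^\infty(Q_T)$, $s\ge\max(s_0,\|A\|_\infty^{2/3})$, $B\in L^2(\rho)$ and $u_0\in L^2(\Omega)$, there is a controlled pair for $(A,B,u_0)$ with
$$
\|(y,f)\|_s\le C\big(\|\rho B\|_2+e^{Cs}\|u_0\|_2\big).
$$
\end{prop}

The controlled pair of least norm is called the \emph{minimal pair}, and its first component the \emph{minimal state}. It is linear in $(B,u_0)$. The maps \eqref{maps} send $z\in L^\infty(Q_T)\cap L^2(\rho)$ to the corresponding minimal state.

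\begin{lemma}\label{adj}
In the setting of Proposition \ref{p1}, let $(y,f)$ be the minimal pair. There is a unique function $q$, called the adjoint state, such that $\|\rho^{-1}q\|_2\le C\|(y,f)\|_s$ and
\begin{equation}\label{EL}
\big((y,f),(w,v)\big)_s=\int_{Q_T}qB'
\end{equation}
for all $B'\in L^2(\rho)$ and all controlled pairs $(w,v)$ for $(A,B',0)$. It satisfies
\begin{equation}\label{OS}
L_A^\star q=\rho^2y\ \text{ in }Q_T,\qquad q=0\ \text{ on }\Sigma_T,\qquad q=-\kappa\rho_0^2f\ \text{ in }q_T.
\end{equation}
\end{lemma}

\begin{proof}
By minimality, the left side of \eqref{EL} vanishes when $B'=0$. It is therefore a linear function of $B'$ alone, bounded by $C\|(y,f)\|_s\|\rho B'\|_2$ in view of Proposition \ref{p1}. The Riesz theorem gives $q$. Taking $v=0$ and $w$ smooth, zero on $\Sigma_T$ and compactly supported in time, we get the first two relations of \eqref{OS} in the transposition sense. Taking $w=0$ gives the third.
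\end{proof}

We shall use two classical facts. First, if $w=0$ on $\Sigma_T$, parabolic regularity in dimension one gives
\begin{equation}\label{reg}
\|w\|_{C^{1/4}(\overline{Q_T})}\le C\big(\|Lw\|_2+\|w(\cdot,0)\|_{H^1_0(\Omega)}\big).
\end{equation}
Second, controlled pairs with zero data can be written explicitly, as in the flatness approach \cite{LMR}. Let $A_0\in\R$ and let $h\in C_c^\infty(0,T)$ satisfy $\sup_k4^k\|h^{(k)}\|_\infty/(2k)!<\infty$. Then
\begin{equation}\label{zeta}
\zeta(x,t)=e^{-A_0t}\sum_{k\ge0}h^{(k)}(t)\frac{x^{2k+1}}{(2k+1)!}
\end{equation}
is smooth for $|x|<2$ and $L_{A_0}\zeta=0$. Fix a smooth function $\chi(x)$ equal to $1$ near $[0,a]$ and to $0$ near $[b,1]$. Then $L_{A_0}(\chi\zeta)\in C_c^\infty(q_T)$, so that
\begin{equation}\label{test}
\big(\chi\zeta,L_{A_0}(\chi\zeta)\big)\ \text{ is a controlled pair for }(A_0,0,0).
\end{equation}

\section{Exponential growth of the minimal state}\label{s3}

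In this section, $u_\star$ satisfies \eqref{U}, $A_0\in\R$ is fixed, $s\ge\max(s_0,|A_0|^{2/3})$, and $(y_s,f_s)$ is the minimal pair for $(A_0,0,u_\star)$. By Proposition \ref{p1} and \eqref{reg},
\begin{equation}\label{upper}
\|f_s\|_2+\|y_s\|_{C^{1/4}(\overline{Q_T})}\le Ce^{Cs}.
\end{equation}

Unless $y_s$ is exponentially large, the control is not felt near $x=0$ at times of order $1/s$. Since the weight is largest there, a perturbation of the form \eqref{test} would then lower the cost. This requires a perturbation which lasts a time of order $1/s$ and grows in $x$ more slowly than $\rho^2$ decays. The next lemma provides it.

\begin{lemma}\label{cut}
Let $\eps\in(0,1/12]$. There exists $K\ge1$ with the following property. For $s$ large, there is a smooth function $\chi_s\ge0$, supported in $[K/s,2K/s]$ and of integral $K/(2s)$, such that $h(t)=\chi_s(t)\rho^{-2}(0,t)$ satisfies
\begin{equation}\label{hk}
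\rho^2(0,t)\,|h^{(k)}(t)|\le(4\eps s)^{2k}+4^{-k}(2k)!\qquad\forall k\ge0,\ \forall t .
\end{equation}
\end{lemma}

\begin{proof}
Let $K\ge4\eps^{-2}$ and $d_i=\eps^{-2}(s+i)^{-2}$ for $i\ge1$, so that $\sum d_i\le K/(4s)$. As in \cite[Theorem 1.3.5]{Hor}, let $\chi_s$ be the convolution of the indicator function of $[\frac{5K}{4s},\frac{7K}{4s}]$ with all the functions $(2d_i)^{-1}1_{[-d_i,d_i]}$. It has the required support and integral, and
$$
|\chi_s^{(k)}|\le(d_1\cdots d_k)^{-1}\le\big(\eps^2(s+k)^2\big)^k .
$$
The function $m(t)=\rho^{-2}(0,t)=e^{-2s\varphi(0)\theta(t)}$ extends holomorphically to $|t|<T/4$. Let $t\in[K/s,2K/s]$, and let $t'\in\mathbb C$ with $|t'-t|\le K/(16s)$. For $s$ large we have $|1-4t'/T|\le e^{-3K/(Ts)}$. Since $s\le\mu-1\le Cs$, it follows that
$$
|m'(t')/m(t')|\le Cs^2e^{-3K/T},
$$
with $C$ independent of $K$. We fix $K$ so large that the right side is at most $\eps^2s^2$. For $k\ge1$, the radius $k\eps^{-2}(s+k)^{-2}$ is at most $K/(16s)$, and $|m|\le e^km(t)$ on the circle of this radius centered at $t$. The Cauchy inequalities give $|m^{(k)}(t)|\le(e\eps^2(s+k)^2)^km(t)$. By the Leibniz rule and $1+e<4$,
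$$
|h^{(k)}(t)|/m(t)\le\big(2\eps(s+k)\big)^{2k}\le(4\eps s)^{2k}+(4\eps k)^{2k}.
$$
Finally $(4\eps k)^{2k}\le(2e\eps)^{2k}(2k)!\le4^{-k}(2k)!$.
\end{proof}

\begin{theorem}\label{th1}
Assume \eqref{U}. There exist $c>0$ and $K\ge1$ such that, for all $s$ large enough,
\begin{equation}\label{peak}
M_s:=\max_{[0,b]\times[s^{-2},\,2K/s]}|y_s|\ \ge\ e^{cs}.
\end{equation}
Consequently, $C^{-1}e^{cs}\le\|y_s\|_\infty\le Ce^{Cs}$ for all $s\ge\max(s_0,|A_0|^{2/3})$, and $\|f_s\|_2\ge C^{-1}e^{cs}$ for $s$ large.
\end{theorem}

\begin{proof}
By linearity we may assume $u_\star'(0)=1$. Write $y_s=\bar y+y^\circ$, where $\bar y$ is the solution without control. The odd periodic extension of $u_\star$ is $C^1$, so $\partial_x\bar y$ is continuous on $\overline{Q_T}$. We can thus fix $d\in(0,a/4)$ such that $|e^{A_0t}\bar y-x|\le x/4$ on $[0,d]^2$. Since $\psi'(0)>0$ and $\psi>0$ on $(0,b]$, there are $c_1,C_1>0$ with
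\begin{equation}\label{ratio}
e^{-C_1sx}\le\rho^2(x,t)/\rho^2(0,t)\le e^{-c_1sx}\quad\text{on }[0,b]\times[0,T/4].
\end{equation}
Let $\eps\le\min(1/12,c_1d/8)$, to be fixed in Step 2, and let $K,\chi_s,h$ be given by Lemma \ref{cut}. We may assume that
\begin{equation}\label{small}
M_s\le e^{a^2s/(256K)},
\end{equation}
since otherwise \eqref{peak} holds.

\smallskip\noindent\textbf{Step 1: the state near $x=0$.}
The function $y^\circ$ has zero initial value and source $f_s1_\omega$. The Gaussian bound for the heat kernel and \eqref{upper} give
\begin{equation}\label{early}
|y^\circ|\le Cs\,e^{-a^2s^2/16}e^{Cs}=o(1)\quad\text{on }[0,a/2]\times[0,s^{-2}].
\end{equation}
Hence $|y^\circ(a/2,t)|\le M_s+C$ for $0\le t\le2K/s$. For any $\nu>0$, the maximum principle yields
$$
e^{A_0t}|y^\circ|\le C(M_s+1)\,e^{\nu^2t}\,\frac{\sinh(\nu x)}{\sinh(\nu a/2)}\quad\text{on }[0,a/2]\times[0,2K/s].
$$
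Take $\nu=as/(16K)$, so that $\nu^2t\le\nu a/8$. For $x\le a/4$ the right side is at most $C(M_s+1)\nu x\,e^{-\nu a/8}$, which is $o(1)x$ by \eqref{small}. Therefore, for $s$ large,
\begin{equation}\label{pos}
x/2\le e^{-A_0t}y_s\le2x\quad\text{on }[0,d]\times[0,2K/s].
\end{equation}

\smallskip\noindent\textbf{Step 2: the optimality condition.}
Let $\zeta$ be given by \eqref{zeta}. The pair \eqref{test} is orthogonal to $(y_s,f_s)$, and $f_s=L_{A_0}y_s$ in $q_T$. Integrating by parts, we get
\begin{equation}\label{orth}
\int_{Q_T}\rho^2y_s\,\chi\zeta+\kappa\int_{q_T}y_s\,L_{A_0}^\star\big(\rho_0^2L_{A_0}(\chi\zeta)\big)=0 .
\end{equation}
Both integrands are supported in $[0,b]\times[K/s,2K/s]$. By \eqref{hk}, as soon as $\eps s\ge1$,
$$
\big|\rho^2(0,t)e^{A_0t}\zeta-x\chi_s(t)\big|\le(4\eps s)^2x^3e^{4\eps sx}+x^3\le17\eps^2s^2x^3e^{4\eps sx}.
$$
In view of \eqref{ratio} and \eqref{pos}, the contribution of $\{x\le d\}$ to \eqref{orth} is thus at least
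$$
\frac{K}{4s}\int_0^dx^2e^{-C_1sx}dx-34\eps^2sK\int_0^\infty x^4e^{-c_1sx/2}dx\ \ge\ (c_2-C_2\eps^2)Ks^{-4},
$$
where $c_2,C_2>0$ do not depend on $\eps$ or $K$. We fix $\eps$ with $C_2\eps^2\le c_2/2$.

Differentiating \eqref{zeta} term by term and using \eqref{hk}, we see that $\zeta$ and its derivatives of order at most four are bounded by $Cs^Ce^{4\eps s}\rho^{-2}(0,t)$. Those of $\rho_0^2$ are bounded by $Cs^C\rho^2$ for $t\le T/8$. By \eqref{ratio}, the contribution of $\{x\ge d\}$ to \eqref{orth} has modulus at most
$$
CM_ss^Ce^{4\eps s-c_1ds}\le CM_ss^Ce^{-c_1ds/2}.
$$
The two contributions cancel, so $M_s\ge e^{c_1ds/4}$ for $s$ large. This proves \eqref{peak}. The last assertions follow from \eqref{upper}, from $\|y_s\|_\infty\ge\|u_\star\|_\infty$ and from $\|y_s\|_\infty\le C(1+\|f_s\|_2)$.
\end{proof}

\section{Lack of contraction}\label{s4}

\subsection{The operator $\Lambda_s$}

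We first check that $y_s$ is almost constant near its peak, on a box which is not too small. The constants $c$, $K$ and $M_s$ are those of \eqref{peak}.

\begin{lemma}\label{box}
Let $\ell=e^{-cs/4}$. For $s$ large, there are a sign $\pm$ and a box $E=(x_1,x_1+\ell)\times(t_1,t_1+\ell^2)$, contained in $(0,a)\times(0,2K/s)$ or in $\omega\times(0,2K/s)$, such that $\sup_E|y_s/M_s\mp1|\to0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Let $q$ be the adjoint state and $\pi=\rho^{-2}q$. By \eqref{OS},
$$
L_{A_0}y_s=-\kappa^{-1}\xi^3\pi1_\omega,\qquad \rho^{-2}L_{A_0}^\star(\rho^2\pi)=y_s,
$$
with Dirichlet conditions, and $\|y_s\|_2+\|\pi\|_2\le Ce^{Cs}$. Apart from the factor $1_\omega$, which does not depend on $t$, the lower order coefficients of this system are smooth for $t\le T/8$, and each of their derivatives is bounded by a power of $s$.

We apply $L^2$ parabolic regularity with cut-off functions in time, differentiate the system in $t$, and repeat. Each step costs a power of $s$. This bounds all the $t$-derivatives of $y_s$ and $\pi$ in $L^2(s^{-2},T/16;H^2(\Omega))$. The equations then give the higher $x$-derivatives, separately on $(0,a)$ and on $(a,b)$. If $\Pi$ is either $[0,a]\times[s^{-2},2K/s]$ or $[a,b]\times[s^{-2},2K/s]$, we obtain
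$$
\|y_s\|_{C^k(\Pi)}\le C_ks^{C_k}e^{Cs}\qquad\forall k,
$$
where $C$ does not depend on $k$.

Choose $\Pi$ such that $\max_\Pi|y_s|=M_s$. Its sides have length at least $1/s$, so interpolation gives
$$
\|\nabla_{x,t}y_s\|_{L^\infty(\Pi)}\le C_k\big(sM_s+M_s^{1-1/k}\|y_s\|_{C^k(\Pi)}^{1/k}\big)\le M_se^{cs/8},
$$
if $k$ is fixed large enough and $s$ is large. Any box $E\subset\Pi$ of the given size whose closure contains a maximum point of $|y_s|$ is suitable.
\end{proof}

\begin{theorem}\label{th2}
Let $g\in C^1(\R)$ with $g(0)=0$ be not linear on $[-R,R]$, and let $u_\star$ satisfy \eqref{U}. There exist $c,C>0$ with the following property. For every $u_0=Nu_\star$ with $N>0$, and every $s\ge\max(s_0,\|\tilde g\|_{L^\infty(-R,R)}^{2/3})$, there is a compactly supported $z\ne0$ with $\|z\|_\infty\le R$ and
$$
\|\Lambda_s(z)-\Lambda_s(0)\|\ge C^{-1}Ne^{cs}\|z\|.
$$
Here $\|\cdot\|$ is the norm of any of the spaces $L^2(\rho)$, $L^2(\rho_0)$, $L^r(Q_T)$, $1\le r\le\infty$. In particular, if $N\ge C$, there is no such $s$ for which $\Lambda_s$ is contracting on $\{\|z\|_\infty\le R\}$.
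\end{theorem}

\begin{proof}
Since $\Lambda_s(z)$ is linear in $u_0$, we take $N=1$. Let $A_0=g'(0)$, so that $\Lambda_s(0)=y_s$. The interval $\tilde g([-R,R])$ contains $A_0$ and is not a point. We can thus fix $\Theta\in C_c^\infty((0,1)^2)$, $\Theta\ne0$, such that $A_0+\Theta$ takes its values in this interval.

Given a box $E=(x_1,x_1+\ell)\times(t_1,t_1+\ell^2)$, we regard $\Theta$ as a function on $E$ through the variables $(x-x_1)/\ell$ and $(t-t_1)/\ell^2$, and extend it by zero. Let $z=0$ where $\Theta=0$. Elsewhere, let $z$ be the smallest solution in $[-R,R]$ of $\tilde g(z)=A_0+\Theta$. Then $z$ is measurable. Set $A=A_0+\Theta$ and $w=\Lambda_s(z)-y_s$. If $E$ does not meet $q_T$, then
\begin{equation}\label{out}
L_Aw+\Theta y_s=0\quad\text{in }E.
\end{equation}
If $E\subset q_T$, then \eqref{OS} shows that $y=\Lambda_s(z)$ solves $L_A^\star(\rho_0^2L_Ay)+\kappa^{-1}\rho^2y=0$ in $E$. Subtracting the analogous equation for $y_s$, we get
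\begin{equation}\label{in}
L_A^\star\big(\rho_0^2(L_Aw+\Theta y_s)\big)+\Theta\rho_0^2L_{A_0}y_s+\kappa^{-1}\rho^2w=0\quad\text{in }E.
\end{equation}
By the H\"older inequality, it suffices to find a box $E$ on which $\rho$ and $\rho_0$ vary by a bounded factor and on which the mean value of $|w|$ is at least $C^{-1}e^{cs/2}$.

\smallskip\noindent\textbf{First case: $s$ large.}
Take $E$ from Lemma \ref{box}, and regard $W=w/(\ell^2M_s)$ as a function on the unit square. As $\ell^2M_s\ge e^{cs/2}$, it is enough to prove that $\liminf_{s\to\infty}\|W\|_1>0$.

Suppose that $W\to0$ in $L^1$ along a sequence. We may assume that the sign and the alternative in Lemma \ref{box} do not change along it. In the rescaled variables, \eqref{out} reads $(L+\ell^2A)W+\Theta y_s/M_s=0$, which gives $\Theta=0$ in the limit. To treat \eqref{in}, set $\varpi=\rho_0^2/\rho_0^2(x_1,t_1)$. Since $\ell$ is exponentially small, $\varpi\to1$ in $C^\infty([0,1]^2)$. In the rescaled variables, \eqref{in} reads
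$$
(L^\star+\ell^2A)\Big[\varpi\Big((L+\ell^2A)W+\Theta\frac{y_s}{M_s}\Big)\Big]+\Theta\varpi(L+\ell^2A_0)\frac{y_s}{M_s}+\ell^4\kappa^{-1}\xi^3\varpi W=0 .
$$
Passing to the limit in the sense of distributions, we get $L^\star\Theta=0$. As $\Theta$ has compact support, this gives again $\Theta=0$, a contradiction.

\smallskip\noindent\textbf{Second case: $s$ bounded.}
By \eqref{upper}, the functions $y_s$ are then equicontinuous. Since $u_\star\not\equiv0$ on $(0,a)$, there is a fixed box $E\subset(0,a)\times(0,T/4)$ on which they have a constant sign and $|y_s|\ge C^{-1}$. Multiplying \eqref{out} by $\Theta$ and integrating by parts, we get $\int_E|w|\ge C^{-1}$.
\end{proof}

A ball $\{\|z\|_\infty\le M\}$ which is invariant under $\Lambda_s$ has radius $M\ge\|u_0\|_\infty$. For $N$ large, Theorem \ref{th2} therefore applies to every such ball, and in particular to that of \cite[Proposition 8]{LM}.

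\subsection{The exponent $3/2$ and the smallness of $\beta$}

For $M>0$ and $M'\in(0,\infty]$, we set
$$
\mathcal C(M,M')=\{z\in L^2(\rho):\ \|z\|_\infty\le M,\ \|\rho_0z\|_2\le M'\}.
$$
If this set is invariant under $\K_s$, it contains $y_0=\K_s(0)$.

\begin{theorem}\label{th3}
Let $u_\star$ satisfy \eqref{U}. There exists $\beta_\star>0$ with the following property. Let $g\in C^1(\R)$ satisfy $g(0)=0$ and
$$
\liminf_{|r|\to\infty}\frac{|g(r)|}{|r|\ln^{3/2}|r|}>\beta_\star .
$$
Then there is $N_0$ such that, for $u_0=Nu_\star$ with $N\ge N_0$ and for every $s\ge s_0$:
\begin{enumerate}
\item[(i)] the state $y_0=\K_s(0)$ satisfies $\|g'(y_0)\|_\infty^{2/3}>s$;
\item[(ii)] $\K_s$ is not contracting, for the norm of $L^2(\rho)$ or of $L^2(\rho_0)$, on any set $\mathcal C(M,M')$ containing $y_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $y_0=Ny_s$ with $A_0=0$. We claim that, for some $c\in(0,\varphi(0)/4)$ and all $s\ge s_0$,
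\begin{equation}\label{two}
\|y_0\|_\infty\ge C^{-1}Ne^{cs},\qquad\|\rho_0y_0\|_2\ge C^{-1}Ne^{5s\varphi(0)/4}.
\end{equation}
The first bound is Theorem \ref{th1}. For $s$ large, \eqref{early} gives $|y_s|\ge C^{-1}$ on $[d/2,d]\times[0,s^{-2}]$. On this set $\theta\varphi\ge\frac32\varphi(0)$, because $\theta\to2$ and $\varphi\ge(1-e^{-5})\varphi(0)$. This proves the second bound for $s$ large. For $s$ bounded, it follows from equicontinuity.

Let $r_1>1$ be such that $|g(r)|\ge\beta_\star|r|\ln^{3/2}|r|$ for $|r|\ge r_1$. The constants $c,C$ in this proof do not depend on $g$.

(i) For $N$ large, $\|y_0\|_\infty\ge\max(r_1,e^{cs})$. The range of $y_0$ is an interval containing $0$, so the mean value theorem gives $\|g'(y_0)\|_\infty\ge\beta_\star(cs)^{3/2}$. It suffices to take $\beta_\star>c^{-3/2}$.

(ii) We use a wave packet, as is usual when testing the powers of $s$ in a Carleman estimate (see \cite{LRL}). Let $X=x-a/2$, $\nu=s\varphi'(a/2)\neq0$ and
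$$
E=\{|X|<\tfrac a4s^{-1/2}\}\times(T/4,T-2T_1).
$$
On $E$, both $\rho$ and $\rho_0$ are comparable to $e^{s\varphi(a/2)}e^{\nu X}$, uniformly in $s$. Fix nonnegative functions $\chi_1\in C_c^\infty(-\frac a4,\frac a4)$ and $\chi_2\in C_c^\infty(\frac T4,T-2T_1)$, and a time $t_1$, such that $\chi_1(0)\chi_2(t_1)>0$. Set
$$
\Phi=\chi_1(s^{1/2}X)\chi_2(t)\,e^{\nu X}\cos\big(\nu X-2\nu^2(t-t_1)\big).
$$
The product of the last two factors is annihilated by $L^\star$. Hence
$$
|L^\star\Phi|\le Cs^{3/2}e^{\nu X},\qquad\int_Ee^{-\nu X}\max(\Phi,0)\ge C^{-1}|E|.
$$
For the second bound, note that the quotient of the integral by $|E|$ is continuous and positive in $s$, and has a positive limit as $s\to\infty$.

Let $z=Ze^{-\nu X}1_{\{\Phi>0\}}$ with $Z=\delta Ne^{cs/2}$. On $E$ we have $|\nu X|\le C\sqrt s\le cs/4+C$. By \eqref{two}, we can fix $\delta>0$, independent of $s$ and $N$, such that $\|z\|_\infty\le\|y_0\|_\infty$ and $\|\rho_0z\|_2\le\|\rho_0y_0\|_2$. Then $z\in\mathcal C(M,M')$. For $N$ large, $z\ge\max(r_1,e^{cs/4})$ on $\{\Phi>0\}$, so $g(z)$ has a constant sign there. The function $w=\K_s(z)-\K_s(0)$ solves $Lw=-g(z)$ in $E$. Therefore
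$$
C^{-1}\beta_\star s^{3/2}Z|E|\le\Big|\int_Eg(z)\Phi\Big|=\Big|\int_EwL^\star\Phi\Big|\le Cs^{3/2}|E|^{1/2}\|e^{\nu X}w\|_{L^2(E)}.
$$
Since $\|e^{\nu X}z\|_2\le Z|E|^{1/2}$, we get $\|\rho w\|_2\ge C^{-1}\beta_\star\|\rho z\|_2$, and the same with $\rho_0$. It suffices to take $\beta_\star>C$.
\end{proof}

\section{Non convergence of the Picard iterates and of the Newton variant}\label{s5}

In this section $s\ge s_0$ is fixed, and the constants may depend on it. We write $P=(x,t)$ and $\|w\|_*=\|w\|_\infty+\|\rho w\|_2$.

A small potential $A$ moves the minimal state through the product $Aq$, even where the state itself is small. We shall build a state which is very flat at a point where $q\ne0$. A tiny displacement of this state then switches the potential on or off on a comparatively large set.

\subsection{Dependence of the minimal state on the potential}

Let $\Z$ be the Hilbert space of the controlled pairs for $(0,0,0)$. If $\phi\in L^1(Q_T)$ or $\rho^{-1}\phi\in L^2(Q_T)$, the form $(w,v)\mapsto\int\phi w$ is continuous on $\Z$, by \eqref{reg}. Let $G\phi$ be the first component of its Riesz representative. Then
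$$
\|G\phi\|_*\le C\min\big(\|\phi\|_1,\|\rho^{-1}\phi\|_2\big).
$$
For $P_0=(x_0,t_0)\in(0,a)\times(0,T)$, let $G_0$ be obtained in the same way from the form $(w,v)\mapsto w(P_0)$. By \eqref{reg},
\begin{equation}\label{dirac}
\Big\|G\phi-G_0\int\phi\Big\|_*\le C\int|\phi(P)|\,|P-P_0|^{1/4}dP .
\end{equation}
The number $G_0(P_0)$ is the squared norm of this form. It is positive, since the pair \eqref{test}, with $A_0=0$ and $h$ a Gevrey function of order $3/2$ equal to $1$ near $t_0$, has $w(P_0)=x_0$.

\begin{lemma}\label{expan}
Let $(Y,F)$ be the minimal pair for $(0,0,u_0)$ and $q$ its adjoint state. If $\|A\|_\infty\le1$, the minimal pair $(y,f)$ for $(A,B,u_0)$ satisfies
$$
\|y-Y-G(Aq)\|_*\le C\big(\|\rho AY\|_2+\|\rho B\|_2+\|A\|_\infty^2\|u_0\|_2\big).
$$
\end{lemma}

\begin{proof}
Let $q_A$ be the adjoint state of $(y,f)$. The difference $(y-Y,f-F)$ is a controlled pair for $(0,B-Ay,0)$. Its component orthogonal to $\Z$ is the minimal pair for these data. By \eqref{EL}, its scalar product with $(w,v)\in\Z$ equals $\int Aq_Aw$, so its projection on $\Z$ has state $G(Aq_A)$. Proposition \ref{p1} and \eqref{reg} give
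\begin{equation}\label{exact}
\|y-Y-G(Aq_A)\|_*\le C\|\rho(B-Ay)\|_2 .
\end{equation}
Put $\Delta=\|A\|_\infty\|u_0\|_2+\|\rho B\|_2$. Since $\|\rho y\|_2+\|\rho^{-1}q_A\|_2\le C(\|u_0\|_2+\|\rho B\|_2)$, the same decomposition gives $\|(y-Y,f-F)\|_s\le C\Delta$. Next, if $(w,v)$ is the minimal pair for $(0,B',0)$, then by \eqref{EL}
$$
\int(q_A-q)B'=\big((y-Y,f-F),(w,v)\big)_s-\int Aq_Aw .
$$
Hence $\|\rho^{-1}(q_A-q)\|_2\le C\Delta$. Replacing $q_A$ by $q$ and $Ay$ by $AY$ in \eqref{exact} thus costs at most $C\|A\|_\infty\Delta$.
\end{proof}

\subsection{A minimal state with a flat point}

\begin{prop}\label{flat}
Let $n\ge4$. There exist a closed rectangle $D\subset(0,a)\times[0,T)$, an interior point $P_0$ of $D$, a constant $c_n>0$ and data $u_V,u_W\in C_c^\infty(\Omega)$, whose minimal states $V,W$ and adjoint states $q_V,q_W$ for $A=B=0$ have the following properties.
\begin{enumerate}
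\item[(i)] $q_V$ and $q_W$ are continuous on $D$, and $q_V(P_0)\ne0$.
\item[(ii)] $W\le1/2$ in $Q_T\setminus D$.
\item[(iii)] Let $V_\sigma=V+\sigma(W-1)$. As $(\sigma,\lambda)\to(0,0^+)$, the set $\{P\in D:|V_\sigma(P)|\le\lambda\}$ has measure $(c_n+o(1))\lambda^{3/n}$, and its part outside any fixed neighborhood of $P_0$ has measure $O(\lambda)$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: choice of $x_0$.}
By local regularity for the backward equation \eqref{OS}, the adjoint state is continuous on $\Omega\times[0,T)$, and it is bounded by $C\|u_0\|_2$ on each compact subset. Let $u_0\in C_c^\infty(0,a)$, $u_0\neq0$. Apply \eqref{EL} to $(w,v)=(y-\chi_0u_0,f)$, where $\chi_0(t)$ is a cut-off function equal to $1$ near $t=0$. An integration by parts gives
$$
\int_\Omega q(\cdot,0)u_0=\|(y,f)\|_s^2>0 .
$$
Hence there is $x_0\in(0,a)$ for which the continuous form $u_0\mapsto q(x_0,0)$ on $L^2(\Omega)$ is not zero. By density, it is not zero at some datum in $C_c^\infty(\Omega\setminus\{x_0\})$. We denote by $Y_\flat$ and $q_\flat$ the minimal and adjoint states of this datum.

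\smallskip\noindent\textbf{Step 2: concentrated data.}
For small $\tau>0$, we use the variables $X=(x-x_0)/\tau$ and $S=t/\tau^2-1$, whose origin is $P_0=(x_0,\tau^2)$. For $u\in C_c^\infty(\R)$, let $U^\tau[u]$ be the minimal state with datum $u(X)$. Let $U[u]$ be the bounded caloric function on $\R\times[-1,\infty)$ equal to $u$ at $S=-1$.

The datum has norm $O(\tau^{1/2})$ in $L^2(\Omega)$. So the control is $O(\tau^{1/2})$ in $L^2(q_T)$, and the adjoint state is $O(\tau^{1/2})$ near $(x_0,0)$. Moreover $U[u]=O(\tau)$ on $\Sigma_T$. By \eqref{reg} and the maximum principle, $U^\tau[u]-U[u]\to0$ uniformly on $Q_T$ as $\tau\to0$. Near $x_0$, this difference is caloric and vanishes at $t=0$. It therefore tends to zero, with all its $(X,S)$-derivatives, on compact subsets of $\R\times[-1,\infty)$. The same is true of $Y_\flat$, which is continuous, caloric near $x_0$, and zero near $x_0$ at $t=0$.

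\smallskip\noindent\textbf{Step 3: definition of $W$ and $V$.}
We call $(\partial_X^kU(0,0))_{0\le k\le n}$ the jet of $U$. The derivatives of a Gaussian are linearly independent, so there are $u^0,\dots,u^n\in C_c^\infty(\R)$ for which the jets of the $U[u^k]$ form the canonical basis of $\R^{n+1}$. The jets of the $U^\tau[u^k]$ converge to this basis.

Let $W$ be the combination of the $U^\tau[u^k]$ with jet $(1,0,\dots,0)$. Then $W-U[u^0]\to0$ uniformly. Choose $D=\{|X|\le l,\ -1\le S\le l\}$, with $l$ so large that $|U[u^0]|\le1/4$ outside $D$. Then (ii) holds for small $\tau$.

Let $H_n$ be the caloric polynomial with $H_n(X,0)=X^n$ (see \cite{RW}). Let $u$ be $H_n(\cdot,-1)$ multiplied by a cut-off function equal to $1$ on a large interval. We set
$$
V=U^\tau[u]+Y_\flat+\sum_{k=0}^n\alpha_kU^\tau[u^k],
$$
where the $\alpha_k$ are chosen so that $V$ has the jet of $H_n$. By taking first the interval large and then $\tau$ small, we make $\|V-H_n\|_{C^{n+1}(D)}$, computed in the variables $(X,S)$, as small as we wish. As $\tau\to0$, the $\alpha_k$ remain bounded, so $q_V(P_0)\to q_\flat(x_0,0)\neq0$. This gives (i).

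\smallskip\noindent\textbf{Step 4: sublevel sets.}
We keep the variables $(X,S)$, which only changes $c_n$, and set $\varrho=(X^4+S^2)^{1/4}$. We have $\partial_XH_n=nH_{n-1}$ and $H_{k+1}=XH_k+2kSH_{k-1}$. Hence $H_n$ and $\partial_XH_n$ have no common zero except the origin. By homogeneity, $|H_n|+\varrho|\partial_XH_n|\ge c\varrho^n$.

The function $R_\sigma=V_\sigma-H_n$ is caloric with zero jet, so $\partial_X^i\partial_S^jR_\sigma(0,0)=0$ whenever $i+2j\le n$. The Taylor formula gives
\begin{equation}\label{taylor}
|R_\sigma|+\varrho|\partial_XR_\sigma|\le C\|R_\sigma\|_{C^{n+1}(D)}\,\varrho^{n+1}\quad\text{on }D.
\end{equation}
We can therefore fix the parameters of Step 3 so that, for all small $\sigma$,
$$
|V_\sigma|+\varrho|\partial_XV_\sigma|\ge c\varrho^n\quad\text{and}\quad\partial_X^nV_\sigma>0\quad\text{on }D.
$$
Consider a shell $\{\varrho_1\le\varrho\le2\varrho_1\}$ with $c\varrho_1^n\ge2\lambda$. At its points where $|V_\sigma|\le\lambda$, we have $|\partial_XV_\sigma|\ge c\varrho_1^{n-1}/2$. For each $S$, the function $V_\sigma(\cdot,S)$ has at most $n$ intervals of monotonicity. These points thus form a set of measure at most $C\lambda\varrho_1^{3-n}$. Summing over dyadic shells, we get
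\begin{equation}\label{tail}
\big|\{P\in D:\ |V_\sigma|\le\lambda,\ \varrho\ge\varrho_1\}\big|\le C\lambda\varrho_1^{3-n}.
\end{equation}
This proves the second part of (iii). The same argument shows that $\{|H_n|\le1\}\subset\R^2$ has finite measure.

Now take $\varrho_1=\Lambda\lambda^{1/n}$ with $\Lambda$ large. The right side of \eqref{tail} is $C\Lambda^{3-n}\lambda^{3/n}$. By \eqref{taylor}, $\lambda^{-1}V_\sigma(\lambda^{1/n}X,\lambda^{2/n}S)\to H_n(X,S)$ uniformly on $\{\varrho\le\Lambda\}$, and $\{|H_n|=1\}$ is negligible. Letting $\lambda\to0$ and then $\Lambda\to\infty$, we find that $\lambda^{-3/n}|\{P\in D:|V_\sigma|\le\lambda\}|$ tends to $|\{|H_n|\le1\}|$.
\end{proof}

\subsection{The counterexample}

Let $p\in[0,1)$, $\gamma=(1-p)/3$, $\eta_j=e^{-j!}$ and $r_j=\eta_j^{1-\gamma}$. Fix $h\in C_c^\infty(-2,2)$ with $h=1$ on $[-1,1]$. For $j_0$ large, we define
\begin{equation}\label{defg}
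g=\sum_{j\ge j_0}g_j,\qquad
g_j(r)=r_j\,h\Big(\frac{r-r_j}{\eta_j}\Big)\times
\begin{cases}r&\text{if $j$ is even},\\ r-r_j&\text{if $j$ is odd}.\end{cases}
\end{equation}
The supports of the $g_j$ are disjoint and contained in $[r_j/2,2r_j]$. Moreover $\|g_j'\|_\infty\le C\eta_j^{1-2\gamma}$ and $[g_j']_p\le C\eta_j^{1-2\gamma-p}=C\eta_j^\gamma$. Thus $g$ is a compactly supported $C^1$ function with $g(0)=g'(0)=0$, and $\|g'\|_\infty+[g']_p\to0$ as $j_0\to\infty$. It satisfies the assumptions of the convergence theorem \cite[Theorem 3]{LM}, and it does not depend on $T$, $\omega$ or $s$.

\begin{theorem}\label{th4}
Let $p\in[0,1)$ and let $g$ be given by \eqref{defg}. Let $s\ge s_0$, and let $\mathcal T$ be $\Lambda_s$ or $\NN_s$. There is a sequence of initial data in $C_c^\infty(\Omega)$, depending on $s$ and $\mathcal T$ and tending to zero in $C^\infty(\overline\Omega)$, for each of which the following holds. The iterates $y_{k+1}=\mathcal T(y_k)$, started from $0$ or from the minimal state of the linear equation, are well defined and do not converge in $\mathcal D'(Q_T)$. The associated controls do not converge weakly in $L^2(q_T)$.
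\end{theorem}

\begin{proof}
If $\mathcal T=\Lambda_s$, we take $j$ even and $h_*=h$. If $\mathcal T=\NN_s$, we take $j$ odd and $h_*(v)=(vh(v))'$. In both cases, $h_*$ is supported in $(-2,2)$ and equals $1$ on $[-1,1]$. Fix $n\ge6$ so large that
\begin{equation}\label{n}
\frac3{n-3}\le\frac\gamma4,\qquad(1+\|h_*\|_\infty)\big(12^{3/n}-2^{-3/n}\big)\le\frac1{64},
\end{equation}
and apply Proposition \ref{flat}. Let $\widehat G=G_0/G_0(P_0)$. We write $\eta=\eta_j$ and $r=r_j$, and let $j\to\infty$.

\smallskip\noindent\textbf{Step 1: choice of the datum.}
We take $u_0=\delta u_V+ru_W$ with $\delta>0$, and set $\sigma=r/\delta$, $\lambda=\eta/\delta$. The minimal and adjoint states of the linear equation are
$$
Y=\delta V+rW=r+\delta V_\sigma,\qquad q=\delta(q_V+\sigma q_W).
$$
We require that
$$
\Gamma:=c_n|q_V(P_0)|\,G_0(P_0)\,r\lambda^{3/n-1}\in[4,8].
$$
This means that $\delta$ lies in an interval $I_j=[\delta_j,2^{n/(n-3)}\delta_j]\subset[\delta_j,4\delta_j]$. On $I_j$, the quotient $r\delta/\eta$ is comparable to $r^{-3/(n-3)}$. By \eqref{n}, and since $\gamma\le1/3$,
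\begin{equation}\label{scales}
\eta\le r\delta\le C\eta^{1-\gamma/4},\qquad\delta\le C\eta^{3\gamma/4},\qquad r^2=o(\eta),\qquad\sigma\to0,\qquad\lambda\to0 .
\end{equation}
In particular $u_0\to0$ in $C^\infty(\overline\Omega)$.

We use the remaining freedom in $\delta$ to keep $Y$ away from the level $r$ on most of $Q_T\setminus D$. Let $C_0=9\|\widehat G\|_\infty+3$ and
$$
E_\delta=\{P\in Q_T\setminus D:\ |\delta V+r(W-1)|\le C_0\eta\}.
$$
If $P\in E_\delta$, then $\delta V(P)\ge r/2-C_0\eta\ge r/4$ by (ii), so $V(P)\ge r/(16\delta_j)$. For fixed $P$, the set of $\delta\in I_j$ such that $P\in E_\delta$ thus has length at most $32C_0\delta_j\eta/r=32C_0\delta_j\eta^\gamma$. By the Fubini theorem, we can fix $\delta\in I_j$ such that
\begin{equation}\label{fub}
\int_{E_\delta}\Big(\rho^2(V^2+W^2)+\rho^{-2}(q_V^2+q_W^2)\Big)\le C\eta^\gamma .
\end{equation}

\smallskip\noindent\textbf{Step 2: reduction to a scalar quantity.}
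Fix $\Phi\in C_c^\infty(Q_T)$ with $\int\widehat G\Phi=1$, and let $\vartheta=\min(1/8,1/\|\Phi\|_1)$. We consider the functions
$$
z=Y+\eta(m\widehat G+e),\qquad m\in\R,\quad\|e\|_*\le\vartheta .
$$
Let $\mathcal S_0$ be the set of those with $|m|\le1/4$, and $\mathcal S_1$ the set of those with $3\le|m|\le9$. We shall prove that $\mathcal T$ maps each of these sets into the other. The estimates below are uniform in $z\in\mathcal S_0\cup\mathcal S_1$.

Let $A,B$ be associated with $z$ by \eqref{maps}, and let $E=\{|z-r|\le2\eta\}$. On $E$ we have $|Y-r|\le C_0\eta$. Therefore
\begin{equation}\label{incl}
E\setminus D\subset E_\delta,\qquad E\cap D\subset\{|V_\sigma|\le C_0\lambda\}.
\end{equation}
Since $\|z\|_\infty\le C\delta<r_{j-1}/2$, the terms $g_i$ with $i<j$ do not contribute to $A$ or $B$. The terms with $i>j$ have derivatives bounded by $C\eta_{j+1}^{1/3}\le\eta^2$. Hence
$$
A=r\,h_*\Big(\frac{z-r}\eta\Big)+O(\eta^2),\qquad|AY|+|B|\le Cr|Y|1_E+C\eta^2(|Y|+|z|).
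$$
In particular $\|A\|_\infty\le Cr\le1$, and $\mathcal T(z)$ is well defined. Let $\phi=r\,h_*(\frac{z-r}{\eta})\,q1_D$. On $E\cap D$, the weight $\rho$ is bounded and $|Y|\le2r$. On $E\setminus D$, we use \eqref{fub}. Together with \eqref{scales}, this gives
\begin{equation}\label{err}
\|\rho AY\|_2+\|\rho B\|_2+\|\rho^{-1}(Aq-\phi)\|_2+\|A\|_\infty^2\|u_0\|_2\le C\big(r^2+r\delta\eta^{\gamma/2}+\eta^2\big)=o(\eta).
\end{equation}
By Lemma \ref{expan}, $\|\mathcal T(z)-Y-G\phi\|_*=o(\eta)$.

By \eqref{incl} and (iii), $\|\phi\|_1\le Cr\delta\lambda^{3/n}\le C\eta$. The mass of $\phi$ outside any fixed neighborhood of $P_0$ is $O(r\delta\lambda)=o(\eta)$. From \eqref{dirac} and (i), we conclude that
\begin{equation}\label{red}
\|\mathcal T(z)-Y-\eta m'\widehat G\|_*=o(\eta),\qquad m'=\pm\Gamma I,\qquad I:=\frac1{c_n\lambda^{3/n}}\int_Dh_*\Big(\frac{V_\sigma}\lambda+m\widehat G+e\Big),
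\end{equation}
where the sign is that of $q_V(P_0)$.

\smallskip\noindent\textbf{Step 3: the oscillation.}
Fix a neighborhood of $P_0$ on which $9|\widehat G-1|\le1/8$. Its complement contributes $o(1)$ to $I$. On this neighborhood, $m\widehat G+e$ differs from $m$ by at most $1/4$. The integrand of $I$ thus vanishes where $|V_\sigma|>12\lambda$. Where $|V_\sigma|\le\lambda/2$, it equals $1$ if $|m|\le1/4$, and $0$ if $3\le|m|\le9$. By (iii) and \eqref{n}, for $j$ large,
$$
|I-1|\le1/32\ \text{ if }z\in\mathcal S_0,\qquad|I|\le1/32\ \text{ if }z\in\mathcal S_1 .
$$
As $\Gamma\in[4,8]$, we get $3\le|m'|\le9$ in the first case and $|m'|\le1/4$ in the second. By \eqref{red}, for $j$ large,
$$
\mathcal T(\mathcal S_0)\subset\mathcal S_1,\qquad\mathcal T(\mathcal S_1)\subset\mathcal S_0 .
$$
Since $\mathcal T(0)=Y\in\mathcal S_0$, the iterates lie alternately in $\mathcal S_0$ and $\mathcal S_1$. Hence $|\int(y_k-Y)\Phi|$ is alternately at most $5\eta/4$ and at least $2\eta$, and $(y_k)$ does not converge in $\mathcal D'(Q_T)$.

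Finally, let $f_k$ and $F$ be the controls of $y_k$ and $Y$. By \eqref{err}, $L(y_k-Y)=(f_k-F)1_\omega+o(\eta)$ in $L^2(Q_T)$, uniformly in $k\ge1$. Let $\Psi$ solve $L^\star\Psi=\Phi$, with $\Psi=0$ on $\Sigma_T$ and at $t=T$. Then $\int_{q_T}(f_k-F)\Psi=\int(y_k-Y)\Phi+o(\eta)$. For $j$ large, this sequence does not converge as $k\to\infty$.
\end{proof}

\section{Comments}\label{s6}

\paragraph{Link with fast controls.}
The peak in Theorem \ref{th1} occurs before the time $2K/s$, whatever the horizon $T$. Its size agrees with the cost $e^{c/t}$ of null controls acting in a time $t$ of order $1/s$ (see \cite{Mil}). It is an analogue of the peaking of high gain feedbacks in finite dimension \cite{SK}.

\paragraph{Scope of Theorem \ref{th3}.}
The theorem applies to $g(r)=\beta r\ln^\gamma(2+|r|)$ for all $\beta\neq0$ and $\gamma>3/2$. For $\gamma\le2$ the equation is null controllable \cite{LB,CEM}, so the obstruction belongs to the method. Assertion (i) says that the requirement \eqref{adm} cannot be met with the initialization of \cite[Theorem 3]{LM}. It does not say that the least-squares algorithm diverges if this requirement is ignored. Likewise, (ii) does not exclude the convergence of the iterates of $\K_s$, or a contraction on sets of another shape.

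\paragraph{Smooth nonlinearities.}
For given $s$ and large $j$, the proof of Theorem \ref{th4} applies to $g_j\in C_c^\infty(\R)$ in place of $g$. Replacing $g_j$ by $Ng_j(\cdot/N)$ and $u_0$ by $Nu_0$ multiplies all the iterates by $N$. It preserves $\|g_j'\|_\infty$ and divides $\|g_j''\|_\infty$ by $N$. So, for each $s$, non convergence also occurs for a smooth nonlinearity with $\|g'\|_\infty+\|g''\|_\infty$ arbitrarily small. In this case $g$ depends on $s$ and the datum is no longer small.

\paragraph{Minimizing the increment.}
The map $\NN_s$ solves the same linearized equation as a full step of the least-squares algorithm. Only the selection of the control differs. When the cost of the increment is minimized, the adjoint state tends to zero with the residual. For $\NN_s$ and $\Lambda_s$, it keeps the size of the datum, and the term $G(Aq)$ sustains the oscillation.

\paragraph{Other weights.}
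Section \ref{s5} uses only Proposition \ref{p1}, for one value of $s$ and $\|A\|_\infty\le1$, and the fact that the weights are continuous on $\overline\Omega\times[0,T)$ and bounded from below by a positive constant. Theorem \ref{th4} holds for all weights with these properties.

\section{Conclusions}\label{s7}

Increasing the Carleman parameter gains a power of $s$ in the weighted estimates, but it makes the optimal state exponentially large for all data satisfying \eqref{U}. For $\K_s$ and for the condition \eqref{adm}, this loss enters through a logarithm, and the two effects balance at the growth $r\ln^{3/2}r$. For $\Lambda_s$ it enters linearly, so the Lipschitz constant tends to infinity with $s$. Moreover, no choice of $s$ ensures the convergence of the iterates of $\Lambda_s$ or $\NN_s$ for all small data, when $g'$ is only H\"older continuous.

We do not know whether a single datum can produce non convergence for all $s$ at once. We also leave open the behavior of the Picard iterates for $g(r)=\beta r\ln^\gamma(1+|r|)$ and large data, and the best constant $c$ in Theorem \ref{th1}.

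{\small
\begin{thebibliography}{99}

\bibitem{BEG} M. Badra, S. Ervedoza, S. Guerrero, Local controllability to trajectories for non-homogeneous incompressible Navier--Stokes equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33 (2016), 529--574.

\bibitem{CEM} S.-E. Chorfi, F. Et-Tahri, L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

\bibitem{DZZ} T. Duyckaerts, X. Zhang, E. Zuazua, On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 25 (2008), 1--41.

\bibitem{ELM} S. Ervedoza, J. Lemoine, A. M\"unch, Exact controllability of semilinear heat equations through a constructive approach, \emph{Evol. Equ. Control Theory} 12 (2023), 567--599.

\bibitem{FCM} E. Fern\'andez-Cara, A. M\"unch, Numerical null controllability of semi-linear 1-D heat equations: fixed point, least squares and Newton methods, \emph{Math. Control Relat. Fields} 2 (2012), 217--246.

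\bibitem{FCZ} E. Fern\'andez-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{LMR} B. Laroche, P. Martin, P. Rouchon, Motion planning for the heat equation, \emph{Internat. J. Robust Nonlinear Control} 10 (2000), 629--643.

\bibitem{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$ barrier, arXiv:2612.28706.

\bibitem{LMM} J. Lemoine, I. Mar\'in-Gayte, A. M\"unch, Approximation of null controls for semilinear heat equations using a least-squares approach, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), paper 63.

\bibitem{LM} J. Lemoine, A. M\"unch, Constructive exact control of semilinear 1D heat equations, arXiv:2103.09640.

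\bibitem{LRL} J. Le Rousseau, G. Lebeau, On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 18 (2012), 712--747.

\bibitem{Mil} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, \emph{J. Differential Equations} 204 (2004), 202--226.

\bibitem{RW} P. C. Rosenbloom, D. V. Widder, Expansions in terms of heat polynomials and associated functions, \emph{Trans. Amer. Math. Soc.} 92 (1959), 220--266.

\bibitem{SK} H. J. Sussmann, P. V. Kokotovi\'c, The peaking phenomenon and the global stabilization of nonlinear systems, \emph{IEEE Trans. Automat. Control} 36 (1991), 424--440.

\end{thebibliography}
}
\end{document}
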